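\documentclass[pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\smallskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Static trade-off capacities of states from qubit cloning, Unruh, and amplifier channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties can trade a shared noisy state and one-way communication for bits, qubits, and ebits. The known formula for the achievable rates is an optimization over instruments on arbitrarily many copies of the state. We evaluate it exactly for two families of states produced by Hadamard channels. The first arises when half of a Bell pair passes through a $1\to N$ qubit cloning channel or the Unruh channel. Here time-sharing of state merging is optimal, although time-sharing is suboptimal for the channels themselves. The second arises when half of a two-mode squeezed vacuum of any finite energy passes through a quantum-limited amplifier, with forward communication, or through a pure-loss channel, with backward communication. Here the optimal protocol sets aside part of the light with a beam splitter. For transmissivity $\eta$ and large squeezing, $R$ bits of backward communication per mode yield $\log_2[(1-\eta2^{-R})/(1-\eta)]$ ebits, while the yield of time-sharing tends to zero. Each of these capacity regions is additive with that of an arbitrary finite-dimensional state. The converses rest on two sharp entropy inequalities with quantum side information.
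\end{abstract}

\maketitle

\section{Introduction}

A noisy resource in quantum Shannon theory is either dynamic, like a channel, or static, like a shared bipartite state. The basic use of a static resource is entanglement distillation. Devetak and Winter showed that one-way classical communication suffices to distill at the rate of the coherent information~\cite{DW05}. State merging~\cite{HOW07} and state redistribution~\cite{DY08} later gave protocols with explicit communication costs. It is much harder to say how much entanglement is available when the communication budget falls below these costs~\cite{DHW08}.

Hsieh and Wilde placed this question inside a three-dimensional capacity region, which records the net rates of classical communication, quantum communication, and entanglement that a state can support~\cite{HW10}. Their formula is multi-letter. For the corresponding dynamic problem, Br\'adler, Hayden, Touchette, and Wilde removed the regularization for all Hadamard channels~\cite{BHTW10}. They computed the regions of the dephasing, cloning, and Unruh channels, and found that each beats time-sharing. Qi and Wilde later solved the quantum-limited amplifier~\cite{QW17}. The conclusion of Ref.~\cite{BHTW10} asked for the static regions of the states that Hadamard channels produce.

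Wilde recently returned to the static problem~\cite{W26}. He determined the regions of erased pure states, symmetrically extendible states, and locally flagged mixtures of pure states. In each case, time-sharing a single protocol suffices. He also showed why the channel argument does not transfer to Hadamard states: the sender can profit from withholding a quantum system. He proved an additive outer bound for maximally correlated states, and left general Hadamard states and bosonic states open. Polloreno then showed that the static trade-off can be superadditive~\cite{P26}.

This paper determines the full static region for two families.

The first consists of the states obtained by sending half of a Bell pair through a $1\to N$ qubit cloner or the Unruh channel. For every $N$ and every acceleration, we prove that no collective protocol improves on merging a fraction of the copies. Thus the gain over time-sharing found in Ref.~\cite{BHTW10} has no static counterpart for these states.

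The second consists of two-mode squeezed vacua sent through a quantum-limited amplifier. The same states arise from a pure-loss channel when the communication runs from the receiver of the light back to its sender. This is the reverse distillation setting of Ref.~\cite{GPLS09}, which attains the two-way capacity $-\log(1-\eta)$ when squeezing and communication are unlimited~\cite{PLOB17}. We find the exact yield for every finite squeezing and every communication rate. The boundary of the region is curved, and its advantage over time-sharing is unbounded.

Both converses reduce to one question. If a quantum system holds a given amount of information about a classical variable, how much can it hold about a quantum encoding of that variable? The classical version goes back to Witsenhausen and Wyner~\cite{WW75}, and quantum side information makes such questions difficult~\cite{HR18,DHW19}. We answer it for spin coherent states, when the side information derives from one qubit, and for Gaussian ensembles of optical coherent states. The conditional entropy power inequality of De Palma and Huber~\cite{DH18} gives the high-energy limit of the second answer. The recently proved entropy photon-number inequality~\cite{EPnI} concerns inputs without side information, and we do not use it.

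Section~\ref{sec:def} defines the states, and Section~\ref{sec:review} recalls the static capacity region. Section~\ref{sec:single} gives a single-letter outer bound for Hadamard states. Section~\ref{sec:param} evaluates the bound for the two families and shows that it is achievable. Section~\ref{sec:gain} compares the results with time-sharing.

\section{Definitions and Notation}
\label{sec:def}

\subsection{Information-Theoretic Quantities}

We write $H$ for the von Neumann entropy, $I(A;B)$ for the mutual information, and $I(A\rangle B)\equiv-H(A|B)$ for the coherent information. Logarithms are binary unless we write $\ln$. A thermal mode with mean photon number $\nu$ has entropy
\[
g(\nu)\equiv(\nu+1)\log(\nu+1)-\nu\log\nu .
\]
If a system $W$ is in the state $\omega_Y$ for a random variable $Y$, possibly continuous, then $I(W;Y)$ is the Holevo information $H(\Ex\,\omega_Y)-\Ex H(\omega_Y)$. The positive part of a Hermitian operator $Z$ is $Z_+$.

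Hilbert spaces are separable. We use two standard facts in infinite dimension. Mutual information is lower semicontinuous in trace norm. Entropy is continuous on states of finitely many modes, together with a finite-dimensional system, under a bound on the mean photon number~\cite{Win16}. A \emph{cutoff} is a channel that projects onto the first several basis states of a system and prepares the lowest one if the projection fails.

\subsection{Hadamard States}

Let $\psi^{ABE}$ purify a state $\rho^{AB}$ shared by Alice and Bob. We call $\rho$ a \emph{Hadamard state} if some measurement on $B$, with outcome $Y$, leaves $AE$ in a product of pure states $|a_Y\rangle|e_Y\rangle$. A Hadamard channel acting on half of a pure state produces such a state. We always assume that $H(B)$ and $H(E)$ are finite. All communication below goes from Alice to Bob.

\subsubsection{Cloning and Unruh States}

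Let $\rho_N$ be the result of sending half of a Bell pair through the universal $1\to N$ qubit cloner. The isometric extension $U$ given in Ref.~\cite{BHTW10} satisfies
\[
\langle\phi|^{\otimes N}U|\zeta\rangle=\sqrt{\tfrac{2}{N+1}}\,\langle\phi|\zeta\rangle\,|\bar\phi\rangle^{\otimes(N-1)},
\]
where the bar denotes complex conjugation. Suppose that Bob performs the measurement $(N+1)|\phi\rangle\langle\phi|^{\otimes N}d\phi$. This leaves $AE$ in the state
\begin{equation}
|\phi_{\bn}\rangle^A\otimes\big(|\phi_{\bn}\rangle^{\otimes(N-1)}\big)^E ,
\label{eq:clone}
\end{equation}
where the Bloch vector $\bn$ is uniform on the sphere.

A \emph{cloning state} is a direct sum $\bigoplus_Np_N\rho_N$ in which Bob holds the label $N$ and $\sum_Np_NN<\infty$. It is a Hadamard state with $Y=(N,\bn)$, and the environment also holds $N$. The Unruh channel with acceleration parameter $z\in[0,1)$ gives~\cite{BHP09,BHTW10}
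\[
p_N=(1-z)^3z^{N-1}N(N+1)/2 .
\]
Every cloning state has $H(A)=1$ and
\begin{equation}
I(A\rangle B)=1-I(A;E)=\gamma\equiv\sum_Np_N\log\frac{N+1}{N}.
\label{eq:gamma}
\end{equation}
We regard $B$ as two modes with total photon number $N$.

\subsubsection{Amplifier and Pure-Loss States}

For $N_A,N_E>0$, the \emph{amplifier state} is the $AB$ marginal of the three-mode state
\[
|\psi\rangle\propto\exp\left[\frac{\hat b^\dag\big(\sqrt{N_A}\,\hat a^\dag+\sqrt{N_E}\,\hat e^\dag\big)}{\sqrt{N_A+N_E+1}}\right]|000\rangle .
\]
The modes $A$, $E$, and $B$ are thermal, with mean photon numbers $N_A$, $N_E$, and $N_A+N_E$. Heterodyne detection of $B$ leaves $AE$ in the coherent states
\begin{equation}
|\sqrt{N_A}\,Y\rangle^A\otimes|\sqrt{N_E}\,Y\rangle^E ,
\label{eq:amp}
\end{equation}
where $Y$ is a circular complex Gaussian variable with $\Ex|Y|^2=1$.

This state has two origins. Alice can send half of a two-mode squeezed vacuum with mean photon number $N_A$ through a quantum-limited amplifier of gain $\kappa$, and then $N_E=(\kappa-1)(N_A+1)$. Alternatively, Bob can send half of one with mean photon number $N_S$ to Alice through a pure-loss channel of transmissivity $\eta$, and then
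\begin{equation}
N_A=\eta N_S,\qquad N_E=(1-\eta)N_S .
\label{eq:loss}
\end{equation}
In the second case, Alice's messages travel against the direction of the light.

\section{Review of the Static Capacity Region}
\label{sec:review}

A code for $\rho^{\otimes n}$ consumes $c_c$ bits of classical communication, $q_c$ qubits of quantum communication, and $e_c$ ebits. It transmits a uniform message of $c_g$ bits, transmits $q_g$ qubits that are maximally entangled with a reference, and generates $e_g$ ebits. All six numbers are $O(n)$. The net rates are $C=(c_g-c_c)/n$, $Q=(q_g-q_c)/n$, and $E=(e_g-e_c)/n$. The static capacity region $\cC(\rho)$ is the closure of the set of limiting rates of codes whose trace-distance error vanishes. It is convex by time-sharing.

For $\bb=(b_1,b_2,b_3)$, let $\cR(\bb)$ be the set of triples with
\[
C+2Q\le b_1,\quad Q+E\le b_2,\quad C+Q+E\le b_3 .
\]
The three linear forms are independent, so $\cR(\bb)+\cR(\bb')=\cR(\bb+\bb')$. The cone $\cR(\mathbf 0)$ is generated by teleportation, super-dense coding, and entanglement distribution.

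An \emph{instrument} is a finite family of operators $V_x:A\to GF$ with $\sum_xV_x^\dag V_x=I$ and $G$ finite-dimensional. It has outcome $X$. Alice transfers $G$ to Bob and withholds $F$. Put $W\equiv FX$. The state of $GFBE$ is pure given $X$, so the following quantities each have two expressions:
\begin{align}
b_1&\equiv-I(GX;E|B)=I(W;E)-I(A;E),\nonumber\\
b_2&\equiv I(G\rangle BX)\nonumber\\
&=I(A\rangle B)+I(W;E)-H(F|X)-I(X;B),\nonumber\\
b_3&\equiv I(G\rangle BX)-I(X;E|B)\nonumber\\
&=I(A\rangle B)+I(W;E)-H(F|X)-I(X;BE).
\label{eq:b}
\end{align}
The static capacity theorem~\cite{HW10}, in the form of Theorem~3.1 of Ref.~\cite{W26}, states that every finite-dimensional $\rho$ satisfies
\begin{equation}
\cC(\rho)=\overline{\bigcup\nolimits_{n,\bb}\cR(\bb/n)},
\label{eq:static}
\end{equation}
where $\bb$ ranges over the triples (\ref{eq:b}) of instruments for $\rho^{\otimes n}$.

We need two extensions to infinite dimension. Appendix~\ref{app:inf} proves them.

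\begin{lemma}
\label{lem:conv}
Suppose that $H(B)$ and $H(E)$ are finite. The rates of a sequence of codes with vanishing error lie within $o(1)$ of $\cR(\bb/n)$, where $\bb$ is the triple of some instrument for $\rho^{\otimes n}$.
\end{lemma}

\begin{lemma}
\label{lem:ach}
Suppose that an isometry $A\to GF$ turns $\rho$ into a state of finitely many modes with finite mean photon number. Then $\cC(\rho)$ contains $\cR(-R,D,D)$, where
\[
D=H(B)-H(GB),\qquad R=H(A)-H(F)-D .
\]
\end{lemma}

\section{A Single-Letter Bound for Hadamard States}
\label{sec:single}

A channel $A\to W$ acting on a Hadamard state defines a joint state of $W$, $E$, and $Y$. We call $\Psi:[0,H(A)]\to\mathbb R$ a \emph{bottleneck bound} if it is continuous, concave, and nondecreasing, and if
\begin{equation}
I(W;E)\le\Psi\big(I(W;Y)\big)
\label{eq:bn}
\end{equation}
for every channel on a single copy of $A$ with finite-dimensional output. Define
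\[
\bb_\Psi(J)\equiv\big(\Psi(J)-I(A;E),\,D_\Psi(J),\,D_\Psi(J)\big),
\]
where $D_\Psi(J)\equiv I(A\rangle B)+\Psi(J)-J$. Let $\cR_\Psi$ be the union of the sets $\cR(\bb_\Psi(J))$ over $0\le J\le H(A)$.

\begin{theorem}
\label{thm:outer}
Let $\Psi$ be a bottleneck bound for a Hadamard state $\rho$, and let $\rho'$ be any finite-dimensional state. Then
\[
\cC(\rho\otimes\rho')\subseteq\cR_\Psi+\cC(\rho').
\]
If moreover $\cR_\Psi\subseteq\cC(\rho)$, then
\[
\cC(\rho)=\cR_\Psi,\qquad\cC(\rho\otimes\rho')=\cC(\rho)+\cC(\rho').
\]
\end{theorem}

Wilde obtained an additive bottleneck bound for maximally correlated states~\cite{W26}. The argument below applies the same idea to the measurement outcome $Y$. It begins with the usual chain rule~\cite{WW75}.

\begin{lemma}
\label{lem:chain}
Every channel $A^n\to W$ with $H(W)<\infty$ satisfies
\[
I(W;E^n)\le n\Psi\big(I(W;Y^n)/n\big).
\]
\end{lemma}

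\begin{proof}
First, (\ref{eq:bn}) extends to infinite-dimensional outputs. A cutoff on $W$ cannot increase $I(W;Y)$, and $I(W;E)$ is lower semicontinuous as the cutoff is removed.

Let $W_i\equiv WE_1\cdots E_{i-1}$. This is the output of a channel on $A_i$, which prepares the other copies of $\psi^{AE}$ and applies the given channel. Then
\begin{align*}
I(W;E^n)&=\sum_iI(W_i;E_i)\le\sum_i\Psi\big(I(W_i;Y_i)\big)\\
&\le\sum_i\Psi\big(I(WY_1\cdots Y_{i-1};Y_i)\big)\\
&\le n\Psi\big(I(W;Y^n)/n\big).
\end{align*}
The equality is the chain rule for independent copies, and the first inequality is (\ref{eq:bn}). The second holds because $E_j$ can be prepared from $Y_j$. The last uses concavity and the chain rule again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
Consider an instrument for $(\rho\otimes\rho')^{\otimes n}$ with triple $\bb$. In this proof $B,E,Y$ and $B',E'$ denote $n$ copies of the systems of $\rho$ and $\rho'$. The entropy $H(F|X)=H(GBEB'E'|X)$ is finite, so $H(W)$ is finite.

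For each value $y$, insert the pure state $|a_y\rangle$ into the first input of the instrument. This gives an instrument for $\rho'^{\otimes n}$, whose triple we call $\bb'(y)$. We have
\begin{align*}
I(W;EE')&\le I(W;E)+I(W;E'|Y),\\
I(X;BB')&\ge I(X;Y)+I(X;B'|Y),\\
I(X;BEB'E')&\ge I(X;Y)+I(X;B'E'|Y),\\
H(F|X)&=I(F;Y|X)+H(F|XY).
\end{align*}
The first line holds because $I(WE;E')\le I(WY;E')$ and $E'$ is independent of $EY$. The next two hold because $Y$ results from measuring $B$. The last is a definition.

Put $J\equiv I(W;Y)/n$, which is at most $H(A)$ by data processing. Substitute the four relations into (\ref{eq:b}) and apply Lemma~\ref{lem:chain}. This gives, in each component,
\[
\bb/n\le\bb_\Psi(J)+\Ex\,\bb'(Y)/n .
\]
The closed convex set $\cC(\rho')$ contains each $\cR(\bb'(y)/n)$ by (\ref{eq:static}), so it contains $\cR(\Ex\,\bb'(Y)/n)$. Hence $\cR(\bb/n)\subseteq\cR_\Psi+\cC(\rho')$.

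The set $\cR_\Psi$ is a compact curve plus $\cR(\mathbf 0)$, and $\cC(\rho')+\cR(\mathbf 0)=\cC(\rho')$. Thus $\cR_\Psi+\cC(\rho')$ is closed, and Lemma~\ref{lem:conv} gives the stated inclusion.

A one-dimensional $\rho'$ has region $\cR(\mathbf 0)$, so $\cC(\rho)\subseteq\cR_\Psi$. The remaining claims follow because the parties can use the two states separately.
\end{proof}

\section{Parametrization of the Capacity Regions}
\label{sec:param}

Theorem~\ref{thm:outer} leaves a single-copy problem, but one in which the dimension of $W$ is unbounded. We now solve it for both families.

\subsection{Cloning and Unruh States}

\begin{theorem}
\label{thm:clone}
Let $\rho$ be a cloning state, such as half of a Bell pair sent through a $1\to N$ qubit cloner or the Unruh channel. Let $\gamma$ be as in (\ref{eq:gamma}). Then $\cC(\rho)$ consists of the triples for which some $\tau\in[0,1]$ satisfies
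\begin{align*}
C+2Q&\le-\tau(1-\gamma),\\
Q+E&\le\tau\gamma,\\
C+Q+E&\le\tau\gamma .
\end{align*}
Moreover, $\cC(\rho\otimes\rho')=\cC(\rho)+\cC(\rho')$ for every finite-dimensional $\rho'$.
\end{theorem}

The theorem follows from the next inequality, which is an equality when $W=A$.

\begin{lemma}
\label{lem:spin}
For the ensemble (\ref{eq:clone}), every channel from the qubit $A$ to a finite-dimensional system $W$ satisfies
\[
I(W;E)\le\log\Big(\frac{2N}{N+1}\Big)\,I(W;Y).
\]
\end{lemma}

The case $N=1$ is trivial. Let $N\ge2$, and put
\[
c\equiv\frac{N-1}{N+1},\qquad|\bn\rangle\equiv|\phi_{\bn}\rangle^{\otimes(N-1)} .
\]
The system $E$ has dimension $N$, and we write $\tr\equiv\frac1N\Tr$ on $WE$. Let $f$ be a function from the sphere to Hermitian operators on $W$, and let $P$ be a Hermitian operator on $WE$. Define
\[
\cT f\equiv N\,\Ex\big[f(\bn)\otimes|\bn\rangle\langle\bn|\big],\quad
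(\cT^*P)(\bn)\equiv\langle\bn|P|\bn\rangle .
\]
Both maps are positive and unital. They are adjoint for the inner products $\langle f,f'\rangle\equiv\Ex\Tr ff'$ and $\langle P,P'\rangle\equiv\tr PP'$, whose norms we denote by $\|\cdot\|$.

The map $\cT^*\cT$ is convolution with $N[(1+\bn\cdot\bn')/2]^{N-1}$. By the Funk--Hecke formula, it multiplies spherical harmonics of degree $l$ by $\prod_{i=1}^l(N-i)/(N+i)$. This factor equals $c$ for $l=1$ and lies in $[0,c]$ for all $l\ge1$. If $f_e$ and $f_o$ are the even and odd parts of $f$ under $\bn\mapsto-\bn$, it follows that
\begin{equation}
\|\cT f\|^2\le\|f_e\|^2+c\|f_o\|^2 .
\label{eq:T1}
\end{equation}

The Berezin--Lieb inequalities~\cite{Ber72,Lieb73} compare the spectrum of $\cT f$ with the values of $f$. We need a sharper comparison for functions that are linear in $\bn$.

\begin{lemma}
\label{lem:trace}
Let $\xi(\bn)$ be Hermitian and linear in $\bn$, with spectrum in $(-1,1)$ for every unit vector $\bn$. Let $\varphi\in C^3(-1,1)$ satisfy $\varphi'''\le0$. Then
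\begin{equation}
\tr\varphi(\cT\xi)\le\Ex\Tr\varphi_c(|\xi|),
\label{eq:trace}
\end{equation}
where $\varphi_c(w)\equiv[\varphi(cw)+c\,\varphi(-w)]/(1+c)$.
\end{lemma}

\begin{proof}
Put $\Xi\equiv\cT\xi$. Then $\cT^*\Xi=c\xi$, $\tr\Xi=0$, and $\|\Xi\|^2=c\|\xi\|^2$. So (\ref{eq:trace}) is an equality for polynomials of degree at most two. By Taylor's formula, $\varphi(w)$ is such a polynomial plus
\[
\frac12\int_0^1\big[\varphi'''(u)(w-u)_+^2-\varphi'''(-u)(-w-u)_+^2\big]du .
\]
It therefore suffices to prove, for $u\ge0$, that
\begin{align}
\|(\Xi-u)_+\|^2&\ge\frac{1}{1+c}\|(c|\xi|-u)_+\|^2,\label{eq:up}\\
\|(-\Xi-u)_+\|^2&\le\frac{c}{1+c}\|(|\xi|-u)_+\|^2.\label{eq:down}
\end{align}

For (\ref{eq:up}), let $f\equiv(c\xi-u)_+$. Since $\xi$ is odd, $f(\bn)f(-\bn)=0$. Hence $\|f_e\|=\|f_o\|$ and $\|(c|\xi|-u)_+\|^2=2\|f\|^2$. Now
\begin{align*}
\|f\|^2&=\langle f,c\xi-u\rangle=\langle\cT f,\Xi-u\rangle\\
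&\le\langle\cT f,(\Xi-u)_+\rangle\le\sqrt{\tfrac{1+c}{2}}\,\|f\|\,\|(\Xi-u)_+\| .
\end{align*}
The first inequality holds because $\cT f\ge0$. The second uses the Cauchy--Schwarz inequality and (\ref{eq:T1}). This proves (\ref{eq:up}).

For (\ref{eq:down}), let $P\equiv(-\Xi-u)_+$ and $q\equiv\cT^*P\ge0$. Put $\Sigma\equiv\|q_e\|^2+\|q_o\|^2/c$. By (\ref{eq:T1}),
\[
\Sigma=\langle\cT(q_e+q_o/c),P\rangle\le\sqrt\Sigma\,\|P\| ,
\]
so $\Sigma\le\|P\|^2$. Positivity of $q$ gives
\[
\|q_e\|^2-\|q_o\|^2=\Ex\Tr q(\bn)q(-\bn)\ge0 .
\]
Together these imply $\|q_o\|^2\le\frac{c}{1+c}\|P\|^2$.

The function $f\equiv(-\xi-u)_+-(\xi-u)_+$ is odd and satisfies $f\ge-\xi-u$. Therefore
\begin{align*}
\|P\|^2&=\langle q,-\xi-u\rangle\le\langle q,f\rangle\\
&=\langle q_o,f\rangle\le\sqrt{\tfrac{c}{1+c}}\,\|P\|\,\|f\| .
\end{align*}
Since $|f|=(|\xi|-u)_+$, this proves (\ref{eq:down}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spin}]
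We measure both informations in nats. The input is a qubit, so the output of the channel is $\sigma+\xi(\bn)$ with $\xi$ linear and traceless. Positivity gives $-\sigma\le\xi\le\sigma$.

Positive semidefinite matrices $\omega,\omega'$ of equal size and trace satisfy
\begin{multline*}
\Tr\omega\ln\omega-\Tr\omega'\ln\omega'\\
=\int_0^\infty\big[\ln\det(v+\omega')-\ln\det(v+\omega)\big]dv ,
\end{multline*}
as one sees by integrating each eigenvalue. The state of $WE$ is $(\sigma\otimes I+\cT\xi)/N$. Put
\[
\xi_v\equiv(v+\sigma)^{-1/2}\xi(v+\sigma)^{-1/2},\quad\varphi(w)\equiv-\ln(1+w).
\]
For $v>0$, the function $\xi_v$ is linear with spectrum in $(-1,1)$. We obtain
\begin{align*}
I(W;E)&=\int_0^\infty\!\tr\varphi(\cT\xi_v)\,dv\le\int_0^\infty\!\Ex\Tr\varphi_c(|\xi_v|)\,dv,\\
I(W;Y)&=\int_0^\infty\!\Ex\Tr\varphi(\xi_v)\,dv=\int_0^\infty\!\Ex\Tr\varphi_1(|\xi_v|)\,dv .
\end{align*}
The inequality is Lemma~\ref{lem:trace}. The last equality holds because $\xi_v$ is odd, with $\varphi_1$ denoting $\varphi_c$ at $c=1$. We have $\varphi_c(0)=0$ and
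\[
\varphi_c'(u)=\frac{cu}{(1-u)(1+cu)} .
\]

Next we count eigenvalues, a step related to Frenkel's integral formula for the relative entropy~\cite{Fre23}. By Sylvester's law of inertia, the number of eigenvalues of $\xi_v$ above $u>0$ equals the number of eigenvalues of $\xi-u\sigma$ above $uv$. Its integral over $v$ is $\Tr(\xi-u\sigma)_+/u$. The same holds for $-\xi$. With
\[
\Delta(u)\equiv\frac{2\,\Ex\Tr(\xi-u\sigma)_+}{1-u},
\]
the two expressions above become
\[
I(W;E)\le\int_0^1\frac{c\,\Delta(u)}{1+cu}\,du,\quad I(W;Y)=\int_0^1\frac{\Delta(u)}{1+u}\,du .
\]

The numerator of $\Delta$ is convex and vanishes at $u=1$, so $\Delta$ is nonincreasing. Let $\theta\equiv\ln(1+c)/\ln2$. The function
\[
\frac{c}{1+cu}-\frac{\theta}{1+u}
\]
has integral zero on $[0,1]$. It changes sign once, from negative to positive, because $(1+u)/(1+cu)$ increases. Its integral against $\Delta$ is therefore at most zero. Thus $I(W;E)\le\theta I(W;Y)$, and $1+c=2N/(N+1)$.
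\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clone}]
The label $N$ is independent of $W$ and is held by the environment. So $I(W;E)$ is the average of its values at fixed $N$. By Lemma~\ref{lem:spin}, $\Psi(J)=(1-\gamma)J$ is a bottleneck bound. With $\tau=1-J$, the region $\cR_\Psi$ is the one stated.

Lemma~\ref{lem:ach} with $G=A$ and $F$ trivial achieves $\tau=1$. Ignoring the state achieves $\tau=0$, and time-sharing gives the other values. Theorem~\ref{thm:outer} completes the proof.
\end{proof}

\subsection{Amplifier and Pure-Loss States}

\begin{theorem}
\label{thm:amp}
Let $\rho$ be the amplifier state with parameters $N_A,N_E>0$. Then $\cC(\rho)$ consists of the triples for which some $s\in[0,N_A]$ satisfies
\[
C+2Q\le-R_s,\quad Q+E\le D_s,\quad C+Q+E\le D_s,
\]
where
\begin{align*}
D_s&\equiv g(N_A+N_E)-g(s+N_E),\\
R_s&\equiv g(N_A)-g(s)-D_s .
\end{align*}
Moreover, $\cC(\rho\otimes\rho')=\cC(\rho)+\cC(\rho')$ for every finite-dimensional $\rho'$.
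\end{theorem}

Here $s$ is the mean photon number that Alice withholds. The following lemma shows that no other way of withholding information does better.

\begin{lemma}
\label{lem:gauss}
Let $Y$ be a circular complex Gaussian variable with $\Ex|Y|^2=1$. Given $Y$, let a finite-dimensional system $W$ and a mode $E_t$ be in the state $\omega_Y\otimes|\sqrt t\,Y\rangle\langle\sqrt t\,Y|$. If $I(W;Y)=g(s)$, then
\[
H(E_t|W)\ge g(s+t)-g(s)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

We derive it from a differential inequality in the spirit of Costa's concavity of entropy power~\cite{Cos85}. For these mixtures of coherent states, it strengthens the concavity of entropy under loss~\cite{LHHG24}. Appendix~\ref{app:diff} contains the proof.

\begin{lemma}
\label{lem:diff}
In the setting of Lemma~\ref{lem:gauss}, let $Y$ instead take finitely many complex values, with $\Ex|Y|^2\le1$. Let $S(t)\equiv H(WE_t)$, in nats. Then $S$ is continuous for $t\ge0$ and smooth for $t>0$, where
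\[
S''\le-4\sinh^2(S'/2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We work in nats, so that $g'(\nu)=\ln(1+1/\nu)$ and $g''=-4\sinh^2(g'/2)$. Suppose that the claim fails at some $t_1>0$. By continuity of $g$, there is an $s'>s$ with
\begin{equation}
H(E_{t_1}|W)<g(s'+t_1)-g(s').
\label{eq:fail}
\end{equation}

Choose finite-valued functions $Y_j$ of $Y$ with $|Y_j|\le|Y|$ and $Y_j\to Y$ pointwise. Let $S_j(t)$ be the entropy of
\[
\Ex\big[\omega_Y\otimes|\sqrt t\,Y_j\rangle\langle\sqrt t\,Y_j|\big].
\]
Lemma~\ref{lem:diff} applies to $S_j$, with the states $\Ex[\omega_Y|Y_j]$. The displayed states converge in trace norm and have mean photon number at most $t$. Hence $S_j(t)-S_j(0)\to H(E_t|W)$ for every $t$.

Fix a large $j$ and let $d(t)\equiv S_j'(t)-g'(s'+t)$. By (\ref{eq:fail}) and the mean value theorem, $d(t_0)<0$ for some $t_0\in(0,t_1)$. Lemma~\ref{lem:diff} gives $d'\le-wd$, where the continuous function $w$ is a divided difference of $4\sinh^2(\cdot/2)$. Thus $d\exp(\int w)$ is nonincreasing, and $d$ remains negative after $t_0$. Integrating from $t_1$ and letting $j\to\infty$, we find
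\[
H(E_t|W)\le g(s'+t)-g(s')\qquad\text{for }t\ge t_1 .
\]

On the other hand, $E_t$ is pure given $Y$, so
\begin{align*}
H(E_t|W)&=I(WE_t;Y)-I(W;Y)\\
&\ge I(E_t;Y)-I(W;Y)=g(t)-g(s).
\end{align*}
The two bounds give $g(s')-g(s)\le g(s'+t)-g(t)$. The right side tends to zero as $t\to\infty$, which contradicts $s'>s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Define $\Psi$ by
\[
\Psi(g(s))\equiv g(s)+g(N_E)-g(s+N_E).
\]
Lemma~\ref{lem:gauss} with $t=N_E$ gives (\ref{eq:bn}). The slope of $\Psi$ is $1-g'(s+N_E)/g'(s)$. The function $g'(s)\propto\int_0^1du/(s+u)$ is decreasing and strictly log-convex, so this slope is positive and decreasing. Hence $\Psi$ is a bottleneck bound, and $\bb_\Psi(g(s))=(-R_s,D_s,D_s)$.

For achievability, Alice applies a beam splitter that acts on (\ref{eq:amp}) as
\[
|\sqrt{N_A}\,Y\rangle^A\mapsto|\sqrt{N_A-s}\,Y\rangle^G|\sqrt s\,Y\rangle^F .
\]
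Then $H(F)=g(s)$ and $H(GB)=H(FE)=g(s+N_E)$. Lemma~\ref{lem:ach} shows that $\cC(\rho)$ contains $\cR(-R_s,D_s,D_s)$. Theorem~\ref{thm:outer} completes the proof.
\end{proof}

\section{The Gain over a Time-Sharing Strategy}
\label{sec:gain}

Let $D(R)$ be the largest $E$ with $(-R,0,E)\in\cC(\rho)$. This is the entanglement distillable with $R$ classical bits per copy from Alice to Bob. State merging yields $I(A\rangle B)$ ebits at a cost of $I(A;E)$ bits, and time-sharing gives the segment from the origin to this point.

For a cloning state with $\gamma<1$, Theorem~\ref{thm:clone} gives
\[
D(R)=\gamma\min\{1,R/(1-\gamma)\},
\]
so time-sharing is optimal.

For an amplifier state, Theorem~\ref{thm:amp} gives $D(R_s)=D_s$. The slope of this curve is
\[
\frac{dD}{dR}=\frac{g'(s+N_E)}{g'(s)-g'(s+N_E)} .
\]
It decreases strictly with $R$ and vanishes at the merging point $s=0$. So the curve lies strictly above time-sharing between its endpoints. For example, let $N_S=1$, $\eta=1/2$, and $s=0.1$. Then $0.421$ bits yield $0.473$ ebits, compared with $0.347$ ebits from time-sharing.

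\begin{corollary}
Send half of a two-mode squeezed vacuum with mean photon number $N_S$ through a pure-loss channel with $0<\eta<1$. Allow $R\ge0$ bits per mode from the receiver to the sender, and no communication in the other direction. Then
\begin{equation}
\lim_{N_S\to\infty}D(R)=\log\frac{1-\eta2^{-R}}{1-\eta},
\label{eq:limit}
\end{equation}
while the yield of time-sharing tends to zero.
\end{corollary}

\begin{proof}
Use (\ref{eq:loss}) and put $s=xN_S$. Since $g(\nu)-\log\nu$ converges as $\nu\to\infty$,
\[
D_s\to-\log(x+1-\eta),\qquad R_s\to\log\frac{\eta(x+1-\eta)}{x},
\]
uniformly for $x$ in compact subsets of $(0,\eta]$. The second limit is strictly decreasing in $x$, and eliminating $x$ gives (\ref{eq:limit}). The last claim holds because $I(A;E)\to\infty$ while $I(A\rangle B)$ stays bounded.
\end{proof}

The right side of (\ref{eq:limit}) approaches the two-way capacity of Ref.~\cite{PLOB17} exponentially in $R$. It has the same form as the secret-key rate of a classical Gaussian source with limited public communication~\cite{WO10}.

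Following Ref.~\cite{BHTW10}, one can measure the gain by the ratio of the areas under the optimal curve and the time-sharing segment, here over $0\le R\le I(A;E)$. This ratio lies between one and two. It equals one for cloning and Unruh states. For pure-loss states it tends to two as $N_S\to\infty$, because the interval grows without bound while (\ref{eq:limit}) is nearly maximal at a fixed large $R$.

\section{Conclusion}

We have found the static capacity regions of Bell pairs sent through qubit cloning and Unruh channels, and of two-mode squeezed vacua sent through quantum-limited amplifiers. The latter result also covers pure loss with backward communication. Neither collective instruments nor joint processing with another finite-dimensional state gives any advantage.

The ensembles suggest why the two families differ. Equality in our converse requires the withheld system to be pure given $X$ and $Y$. A beam splitter divides a coherent state into pure parts in any proportion, which gives a continuous curve of protocols. A qubit in an unknown state admits no such division.

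We have not determined the region of a general Hadamard state, and we do not claim that Theorem~\ref{thm:outer} is always tight. Lemma~\ref{lem:trace} relies on the antipodal symmetry of the Bloch sphere and on linearity in $\bn$. It does not cover qudit cloners, cloners with several inputs, or partially entangled inputs. For the pure-loss channel, we have not treated forward or interactive communication, or the optimization over channel inputs at a fixed rate of feedback.

\appendix

\section{The Static Region in Infinite Dimension}
\label{app:inf}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
This is the converse argument of Ref.~\cite{W26}. We repeat it to show that it needs only finite entropies. Write $B,E$ for $B^n,E^n$.

Let $M$ be the message and $A_0$ the reference of the quantum data. Let $T_B$ be Bob's share of the consumed ebits and $S_A$ Alice's share of the generated ones. Alice sends a classical register $M'$ and a quantum register $K$, so Bob decodes from $Z\equiv BT_BKM'$.

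Put $X\equiv MM'$ and $G\equiv A_0S_AKT_B$, and let $F$ contain all other outputs of a dilation of the encoder. Preparing the message and the entangled pairs and then encoding is an instrument on $A^n$. All entropies below are finite because $G$ and $X$ are finite-dimensional.

Vanishing error, data processing, and continuity of entropy on the decoded registers give
\begin{align}
c_g+2q_g&\le I(MA_0;Z)+o(n),\label{eq:d1}\\
q_g+e_g&\le I(A_0S_A\rangle ZM)+o(n),\label{eq:d2}\\
c_g&\le I(M;Z)+o(n),\label{eq:d3}
\end{align}
and also $H(S_A|ZMA_0)\le-e_g+o(n)$. Since $H(S_A|ZMA_0E)\ge-e_g$, we have
\begin{equation}
I(S_A;E|ZMA_0)\le o(n).
\label{eq:d4}
\end{equation}

The encoder leaves $M$, $A_0$, $T_B$, and $BE$ mutually independent. Therefore
\begin{align*}
c_c+2q_c&\ge I(KM';MA_0E|BT_B)\\
&=I(MA_0;Z)+I(E;ZMA_0)-I(E;B)\\
&\ge c_g+2q_g+I(GX;E|B)-o(n).
\end{align*}
The first line is a dimension bound, and the second uses independence and the chain rule. The third uses (\ref{eq:d1}) and (\ref{eq:d4}). This gives the bound involving $b_1$.

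Next,
\[
I(A_0S_A\rangle ZM)=I(G\rangle BX)+H(KT_B|BX).
\]
The last term is at most $q_c+e_c$, so (\ref{eq:d2}) gives the bound involving $b_2$. Finally,
\begin{multline*}
I(M;Z)+H(KT_B|BX)\\
=H(KM'T_B|B)-H(M'|BM)\\
\le c_c+q_c+e_c-I(X;E|B),
\end{multline*}
because $H(M'|BM)\ge I(M';E|BM)=I(X;E|B)$. Adding (\ref{eq:d2}) and (\ref{eq:d3}) gives the bound involving $b_3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ach}]
Alice applies the isometry, and the parties apply photon-number cutoffs to $G$, $F$, and $B$. They now share a finite-dimensional state. Apply (\ref{eq:static}) with the identity on $GF$ as the instrument, which amounts to state redistribution~\cite{DY08}. Its triple has
\[
b_2=b_3=H(B)-H(GB),\quad b_1=b_2+H(F)-H(GF).
\]
The cutoffs do not increase the mean photon number, so these four entropies converge as the cutoffs are removed. The claim follows because $\cC(\rho)$ is closed.
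\end{proof}

\section{Proof of the Differential Inequality}
\label{app:diff}

We prove Lemma~\ref{lem:diff} by comparing the sum and the difference of two independent copies. This is an infinitesimal form of the doubling method that Geng and Nair used for classical Gaussian channels~\cite{GN14}. All entropies in this appendix are in nats.

\subsection{The Gram Matrix}

Let $p_y>0$ be the probabilities of $Y$. The state of $WE_t$ has the same nonzero spectrum as the Gram matrix $\Gamma_t$ on $\bigoplus_y\operatorname{supp}\omega_y$, whose blocks are
\[
\sqrt{p_yp_{y'}}\sqrt{\omega_y}\sqrt{\omega_{y'}}\,\exp\big[t\big(\bar yy'-\tfrac12|y|^2-\tfrac12|y'|^2\big)\big].
\]
Distinct coherent states are linearly independent, so $\Gamma_t$ is positive definite for $t>0$. This proves the regularity claims.

Let $L$ act as the scalar $\bar y$ on the summand $y$. Then $L$ is normal and $\dot\Gamma_t=\cL_L\Gamma_t$, where
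\[
\cL_LZ\equiv LZL^\dag-\tfrac12\{L^\dag L,Z\}.
\]
Fix $t>0$ and write $\Gamma\equiv\Gamma_t=\sum_i\lambda_i|i\rangle\langle i|$. Let $\mu$ be the measure that puts weight $\lambda_i|L_{ji}|^2$ at the point $r=\lambda_j/\lambda_i$, for each pair $i,j$. With $V\equiv\Ex|Y|^2\le1$, normality of $L$ and differentiation of the entropy give
\begin{equation}
\int d\mu=\int r\,d\mu=V,\qquad S'=-\int\ln r\,d\mu .
\label{eq:mu}
\end{equation}
In particular, $S'\ge\int(1-r)\,d\mu=0$.

\subsection{Strong Subadditivity for Two Copies}

Put $\varrho\equiv\Gamma\otimes\Gamma$, $L_1\equiv L\otimes I$, and $L_2\equiv I\otimes L$. Define
\[
\cM Z\equiv L_1ZL_2^\dag-\tfrac12\{L_2^\dag L_1,Z\},
\]
and let $\cM'$ be the same map with the indices exchanged. For a phase $z$,
\[
\cL_{L_1\pm zL_2}=\cD\pm\cX_z ,
\]
where $\cD\equiv\cL_{L_1}+\cL_{L_2}$ and $\cX_z\equiv\bar z\cM+z\cM'$. All of these maps multiply each block by a scalar, so they commute.

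For $\alpha,\beta\ge0$, let $\Phi(\alpha,\beta)$ be the entropy of
\[
\exp\big[(\alpha+\beta)\cD+(\alpha-\beta)\cX_z\big]\varrho .
\]
This is the Gram matrix of two independent copies of $WE_t$ together with two further modes, in the coherent states
\[
|\sqrt\alpha\,(Y_1+\bar zY_2)\rangle\quad\text{and}\quad|\sqrt\beta\,(Y_1-\bar zY_2)\rangle .
\]
Strong subadditivity for these two modes, conditioned on the rest, gives
\[
\Phi(\alpha,\beta)+\Phi(0,0)\le\Phi(\alpha,0)+\Phi(0,\beta).
\]
Since $\varrho$ is positive definite, $\Phi$ is smooth near the origin, and $\partial_\alpha\partial_\beta\Phi(0,0)\le0$. This mixed derivative is the second derivative along $\cD$ minus the second derivative along $\cX_z$. The former equals $2S''$. Hence
\[
2S''\le-\|\cX_z\varrho\|_\varrho^2-\Tr\big[(\cX_z^2\varrho)\ln\varrho\big],
\]
where
\[
\|Z\|_\varrho^2\equiv\int_0^\infty\Tr Z^\dag(\varrho+v)^{-1}Z(\varrho+v)^{-1}dv .
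\]
Average over $z=1$ and $z=i$. The terms containing $z^2$ or $\bar z^2$ cancel, and $\cM'\varrho=(\cM\varrho)^\dag$. We obtain
\begin{equation}
-S''\ge\|\cM\varrho\|_\varrho^2+\Tr\big[(\cM\cM'\varrho)\ln\varrho\big].
\label{eq:two}
\end{equation}

\subsection{Evaluation of the Two Terms}

With $r=\lambda_j/\lambda_i$ and $r'=\lambda_l/\lambda_k$,
\[
\langle jk|\cM\varrho|il\rangle=L_{ji}\overline{L_{lk}}\,\lambda_i\lambda_k\Big(1-\frac{r+r'}{2}\Big).
\]
Let $\ell(r,r')\equiv\ln(r/r')/(r-r')$, with $\ell(r,r)\equiv1/r$. Then
\begin{align*}
\|\cM\varrho\|_\varrho^2&=\iint\Big(1-\frac{r+r'}{2}\Big)^2\ell(r,r')\,d\mu(r)\,d\mu(r')\\
&=\iint(1-r)(1-r')\,\ell(r,r')\,d\mu(r)\,d\mu(r')\\
&\quad+\frac V2\int(r-1)\ln r\,d\mu .
\end{align*}
The second equality writes the square as $(1-r)(1-r')+(r-r')^2/4$ and uses (\ref{eq:mu}).

On blocks with $y_2=y_2'$, the map $\cM\cM'$ multiplies by $-\frac14|y_2|^2|y_1-y_1'|^2$. The same holds with the indices exchanged. So each partial trace of $\cM\cM'\varrho$ equals $\frac V4(\cL_L+\cL_{L^\dag})\Gamma$. Since $\ln\varrho=\ln\Gamma\otimes I+I\otimes\ln\Gamma$,
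\[
\Tr\big[(\cM\cM'\varrho)\ln\varrho\big]=\frac V2\int(1-r)\ln r\,d\mu .
\]
The two single integrals cancel in (\ref{eq:two}).

For $0\le u\le1$, define
\[
h(u)\equiv\int\frac{1-r}{r+u(1-r)}\,d\mu(r).
\]
An elementary integration gives
\[
\ell(r,r')=\int_0^1\frac{du}{[r+u(1-r)][r'+u(1-r')]} .
\]
We conclude that
\begin{equation}
-S''\ge\int_0^1h^2du,\quad S'=\int_0^1h\,du,\quad h'\le-h^2 .
\label{eq:h}
\end{equation}
The last relation is the Cauchy--Schwarz inequality for $\mu$, whose total mass is at most one.

\subsection{Comparison with the Thermal Case}

If $S'=0$, then (\ref{eq:h}) already proves the lemma. Otherwise, choose $\nu>0$ with $S'=\ln(1+1/\nu)$, and let $h_*(u)\equiv1/(\nu+u)$.

The difference $\delta\equiv h-h_*$ has integral zero and satisfies $\delta'\le-(h+h_*)\delta$. Hence $\delta$ is nonnegative up to some point of $[0,1]$ and nonpositive after it. Since $h_*$ decreases, $\int_0^1h_*\delta\,du\ge0$. Therefore
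\begin{align*}
-S''&\ge\int_0^1(h_*+\delta)^2du\ge\int_0^1h_*^2\,du\\
&=\frac{1}{\nu(\nu+1)}=4\sinh^2(S'/2).
\end{align*}
This proves Lemma~\ref{lem:diff}.

\end{document}
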